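# The Cost of Binding: Symbol Dimension and Brascamp–Lieb Exponents in Abstractors

Claude

*Autonomous unpublished manuscript*

**Abstract:** An Abstractor passes messages between abstract symbols along relations computed from $m$ input objects. Its expressivity guarantee uses symbols of dimension $m$, and we ask how far depth can reduce this. We study the basic module, without self-attention among symbols, with $O(\log m)$-bit fixed-point states, unrestricted feedforward maps, and one answer read from each final state. Suppose that every head sees its key through one of finitely many fixed piecewise affine encoders, such as ReLU networks, which together determine the object. We prove that the least product of depth and symbol dimension for detecting repeated objects is $m^{1-1/\rho+o(1)}$, where $\rho$ is a Brascamp–Lieb exponent of the encoders. The upper bound uses threshold heads. When the encoders select attributes, the same exponent is tight for lexicographic sorting. For arbitrary heads with finitely many score values, we give a task on an infinite object space for which the product must be $\Omega(m/\log m)$. Two composed one-layer Abstractors with scalar symbols solve each of these tasks.

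## 1. Introduction

Many relations are assembled from simpler ones. Two cards are identical when they agree in suit and in rank, and a hand is sorted by comparing suits and breaking ties by rank. Knowing that a card shares its suit with some other card, and its rank with some other card, does not tell us whether it has a duplicate. The two comparisons must be attached to the same partner. This is a form of the binding problem (Treisman and Gelade, 1980).

The Abstractor of Altabaa et al. (2023) faces this problem by design. Each head compares objects through a filter that extracts some of their features, and the filters are meant to be reused across tasks. A head sums its messages over all partners before its output is combined with that of any other head, so the symbols must carry the binding. Lemma 3.1 of that paper achieves this with one-hot symbols, whose dimension $d_s$ equals the number $m$ of objects. The paper offers two routes to further expressive power: adding layers, and composing Abstractors.

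In this paper we determine how much the first route can save. Our results concern the basic module, with fixed-point states and answers read position by position, as defined in Section 2. With $L$ layers and logarithmic precision, they are as follows.

- For any fixed finite family of filters that determines the object, the optimal $Ld_s$ for detecting repeats equals a geometric quantity, up to logarithmic factors (Theorem 3.1).
- For piecewise affine filters this quantity is $m^{1-1/\rho+o(1)}$, with $\rho$ given by linear programming (Theorem 3.3). In particular, a bounded number of ReLU encoders from $\mathbb R^d$ to $\mathbb R^p$ forces $Ld_s\ge m^{1-p/d-o(1)}$, whatever their size and weights.
- For filters that select attributes, the exponent is also tight for lexicographic sorting (Theorem 3.7). With separate filters for suit and rank, the cost is $\sqrt m$ up to logarithmic factors.
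- Without any restriction on filters, but with finitely many score values and infinitely many objects, a simple task requires $Ld_s=\Omega(m/\log m)$ (Theorem 4.1).

Composition removes all of these costs (Proposition 4.2). The two routes are therefore far from equivalent.

Altabaa and Lafferty (2024) bound the size of the encoders needed to approximate a relation, but not the dimension of the symbols. For Transformers, Sanford et al. (2023) and Amsel et al. (2024) prove one-layer lower bounds in terms of head rank. Our heads resemble the generalized heads of Amsel et al., who conjecture that depth cannot compensate for low rank on long inputs. We prove a quantitative statement of this kind for Abstractors, which does not settle their conjecture.

Multi-layer lower bounds are known for graph networks (Loukas, 2020), kernel attention (Sanford et al., 2024), causal attention (Chen et al., 2024), and uniform causal attention (Altabaa et al., 2026, Proposition 21). Our first lower bound follows their method of counting the information that crosses a cut. Here it applies to bidirectional heads of arbitrary sharpness, and we show that it is attained for every family of filters that determines the object. Related exponents govern communication in loop nests (Christ et al., 2013) and database joins (Atserias et al., 2013; Beame et al., 2013). We are not aware of an earlier result of this form for attention.

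## 2. The framework

### 2.1. Symbolic message-passing

The input is a sequence $x_1,\dots,x_m$ from an object space $\mathcal X$, with $m\ge2$. A *head* consists of a score $r:\mathcal X\times\mathcal X\to\mathbb R$ and an activation, which is either an entrywise function or the row-wise softmax. Applying the activation to $[r(x_i,x_j)]_{ij}$ gives a matrix $R$. Each layer has finitely many heads. Starting from input-independent symbols $a_i^0=s_i$, the Abstractor computes

$$a_i^{l}=\phi_l\Big(a_i^{l-1},\ \Big(\sum_{j=1}^m R[i,j]\,a_j^{l-1}\Big)_{R\text{ in layer }l}\Big),\qquad l=1,\dots,L. \tag{2.1}$$

The maps $\phi_l$ are arbitrary, so they can include value projections, residual connections and normalization. The answer at position $i$ is a function of $a_i^L$. All parameters may depend on $m$. This covers Algorithm 3 of Altabaa et al. (2023). It excludes the optional self-attention of their Algorithm 4, and any surrounding Transformer encoder or decoder.

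The Abstractor has *precision $b$* if, after a fixed rescaling, all states lie in $\{-2^b,\dots,2^b\}^{d_s}$. Everything else is computed exactly. Logarithms are in base 2, and we write

$$\beta=b+\log m+2 .$$

A coordinate of a sum of at most $m$ states takes at most $2^\beta$ values.

### 2.2. Filters

Let $\pi_1,\dots,\pi_K:\mathcal X\to\mathbb R^p$ be maps, called *filters*. An Abstractor *uses* these filters if every score has the form

$$r(x,y)=g\big(x,\pi_h(y)\big) \tag{2.2}$$

for some $h$ and some function $g$. For an inner product of encoded objects, $\pi_h$ is the right-hand, or key, encoder. Any number of heads and layers may share a filter, and $K$ counts the distinct filters in the whole module. The filters *separate* $\mathcal X$ if $x\mapsto(\pi_h(x))_h$ is injective.

Our constructions need only *threshold heads*. Their score is a polynomial in $\pi_h(x)$ and $\pi_h(y)$, and their activation is $\mathbf 1\{\cdot\ge0\}$. Such a score is an inner product of polynomial features of the two filtered objects. Threshold heads can compare one coordinate of $\pi_h$, and can test equality through the score $-\|\pi_h(x)-\pi_h(y)\|^2$.

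### 2.3. Tasks

In **Repeat**, position $i$ must report whether $x_j=x_i$ for some $j\ne i$. In **Rank**, a total order $\preceq$ on $\mathcal X$ is fixed, and position $i$ must report $\#\{j:x_j\preceq x_i\}$.

Their difficulty depends on whether a set of objects can look small through every filter at once. Define the *crowding* of the filters by

$$\kappa(m)=\max_{P\subseteq\mathcal X,\ 1\le|P|\le m}\ \frac{|P|}{\max_h|\pi_h(P)|}. \tag{2.3}$$

## 3. Symbol dimension

We first show that crowding determines the cost of Repeat. We then compute it for piecewise affine filters, and finally turn to sorting.

### 3.1. Crowding determines the cost of binding

**Theorem 3.1** (Symbol dimension for given filters)**.** *Let $\pi_1,\dots,\pi_K:\mathcal X\to\mathbb R^p$ be arbitrary filters.*

*(a) Every Abstractor of precision $b$ that uses them and solves Repeat, or Rank for any total order, satisfies*

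$$L(d_s+1)\ge\frac{\kappa(m)}{3K\beta}.$$

*(b) If they separate $\mathcal X$, then for every integer $\ell\ge1$ some Abstractor that uses them solves Repeat with*

$$L=\ell+1,\qquad d_s=O\big(Kp\,\kappa(m)\,m^{1/\ell}\log m\big),\qquad b=O(Kp\log m).$$

*It has at most $Kp$ heads per layer, all of them threshold heads. It also computes the multiplicity of each $x_i$.*

For fixed filters, taking $\ell=\lceil\log m\rceil$ gives $Ld_s=O(\kappa(m)\log^2m)$.

*Proof of (a).* Let $P$ attain (2.3). The claim is trivial if $|P|=1$. Otherwise put $n=\lfloor|P|/2\rfloor\ge|P|/3$, and choose distinct points $z_1,\dots,z_n,z_*$ of $P$, in increasing order if the task is Rank.

For $u\in\{0,1\}^n$ define an input as follows. For $i\le n$, set $x_i=z_i$, and also set $x_{n+i}=z_i$ if $u_i=1$. Put $z_*$ in every remaining position. At position $i\le n$, the answer to Repeat is $u_i$ and the answer to Rank is $i+u_1+\dots+u_i$. In both cases $a_1^L,\dots,a_n^L$ determine $u$.

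Define the *transcript* to be the list of sums

$$\sum_{j>n:\ \pi_h(x_j)=v}(1,a_j^l),\qquad 0\le l<L,\quad h\in[K],\quad v\in\pi_h(P).$$

We claim that it determines $a_1^l,\dots,a_n^l$ for every $l\le L$. This holds for $l=0$. For the inductive step, consider a head with filter $\pi_h$ and a position $i\le n$. The objects $x_1,\dots,x_n$ do not depend on $u$, and by (2.2) all positions $j$ with $\pi_h(x_j)=v$ receive the same known score. The counts in the transcript therefore determine their weights, including any softmax denominator. The sums give the contribution of positions $j>n$ to (2.1), and the induction hypothesis gives the rest.

Hence the transcript determines $u$. Counting transcripts gives

$$|P|/3\le n\le \beta L(d_s+1)K\max_h|\pi_h(P)|.\qquad\square$$

For the upper bound we need an additive sketch that also reports when it cannot be decoded. The following one combines two standard tools, list-disjunct matrices (Indyk et al., 2010) and power sums.

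**Lemma 3.2** (Sketches)**.** *For integers $N\ge m$ and $D\ge1$, there is a map $v:[N]\to\{0,\dots,2N\}^{k}$, with $k=O(D\log N)$, having the following property. For every multiset $M$ of at most $m$ elements of $[N]$, the sum $\sum_{\nu\in M}v(\nu)$ determines whether $M$ has at most $D$ distinct elements, and in that case determines $M$.*

*Proof.* Consider a random $0/1$ function on $[N]$ whose values are independently $1$ with probability $1/(2D)$. Let $T,T'$ be disjoint sets with $|T|\le D$ and $|T'|=D$. With probability at least $\frac12(1-e^{-1/2})>\frac16$, the function vanishes on $T$ and is nonzero somewhere on $T'$. There are at most $(N+1)^{2D}$ such pairs. By a union bound, some list of $\lceil12D\ln(N+1)\rceil$ functions contains a suitable one for every pair. Take these as coordinates of $v$. Append the coordinates $\nu^t\bmod q$ for $0\le t<2D$, where $q$ is a prime with $N<q\le2N$.

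Suppose $M$ has at most $D$ distinct elements and $M'$ has the same sum. By the first group of coordinates, $M'$ has fewer than $D$ distinct elements outside $M$. The difference of the two multiplicity vectors is thus supported on fewer than $2D$ elements. By the Vandermonde determinant it vanishes modulo $q$. Its entries have absolute value at most $m<q$, so $M=M'$. $\square$

The construction repeatedly decodes and removes objects that lie in a small fiber of some filter. Becker et al. (2011) use similar peeling to reconstruct sparse graphs.

*Proof of Theorem 3.1(b).* Let $f_1,\dots,f_{Kp}$ be the coordinates of the filters, and give every position the symbol $(1,0,\dots,0)$. The first layer computes the *name*

$$\nu_i=\big(\#\{j:f_t(x_j)\le f_t(x_i)\}\big)_{t}\in[m]^{Kp}. \tag{3.1}$$

The $t$th coordinates of two names compare in the same way as the corresponding values of $f_t$. Since the filters separate $\mathcal X$, two names are equal exactly when the objects are.

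Apply Lemma 3.2 with $N=m^{Kp}$ and $D=\lceil\kappa(m)m^{1/\ell}\rceil$. Each position stores its name, its answer once found, and a flag saying whether it is *active*. It also stores $v(\nu_i)$ while active, and zero afterwards. All positions start active.

Every later layer has the $K$ heads $\mathbf 1\{\pi_h(x)=\pi_h(y)\}$. Through head $h$, a position receives the sketch of the active names in its fiber of $\pi_h$. If one of these sketches shows at most $D$ distinct names, an active position decodes it, records the multiplicity of its own name, and becomes inactive. Copies of an object always have equal states. They become inactive together, so the recorded multiplicity is correct.

Let $P\neq\emptyset$ and $P'$ be the sets of distinct active objects before and after such a layer. Each value in $\pi_h(P')$ has more than $D$ preimages in $P$, so $|\pi_h(P')|<|P|/D$ for every $h$. By (2.3),

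$$|P'|<\kappa(m)\,|P|/D\le m^{-1/\ell}|P|.$$

After $\ell$ such layers no position is active. $\square$

### 3.2. The exponent of piecewise affine filters

Call the filters *piecewise affine* if $\mathcal X\subseteq\mathbb R^d$ is a finite disjoint union of relatively open convex sets, called *cells*, on each of which all filters are affine. We assume that some cell has positive dimension. ReLU networks on $\mathbb R^d$ have this form, with cells given by the signs of the preactivations.

For a cell $C$, let $V_C$ be the linear space parallel to it, and let $\pi_h^C$ be the linear part of $\pi_h$ on $V_C$. Define

$$\rho_C=\min\Big\{\sum_h w_h:\ w\ge0,\ \ \dim U\le\sum_h w_h\dim\pi_h^C(U)\ \text{ for all subspaces }U\subseteq V_C\Big\}. \tag{3.2}$$

The dimensions are integers between $0$ and $d$, so this is a finite linear program. It is infeasible exactly when the maps $\pi_h^C$ have a nonzero common kernel, and we then set $\rho_C=\infty$. The *Brascamp–Lieb exponent* of the filters is $\rho=\max_C\rho_C\ge1$.

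**Theorem 3.3** (Crowding of piecewise affine filters)**.** *For all $d$, $K$ and $\epsilon>0$ there is $c>0$ with the following property. Any $K$ piecewise affine filters on a subset of $\mathbb R^d$, with $n_c$ cells and exponent $\rho$, satisfy*

$$c\,m^{1-1/\rho-\epsilon}\le\kappa(m)\le n_c\,m^{1-1/\rho}\qquad\text{for all }m.$$

The constant $c$ does not depend on the weights or on the number of cells.

The upper bound rests on a discrete Brascamp–Lieb inequality (Bennett et al., 2010; Christ et al., 2013). We need it for finite subsets of real vector spaces, so we include the short induction of Bennett et al. in entropy form.

**Lemma 3.4.** *Let $\pi_1,\dots,\pi_K$ be linear maps on a finite-dimensional real space $V$, and let $w$ satisfy the constraints in (3.2). Then every nonempty finite $P\subset V$ satisfies $|P|\le\prod_h|\pi_h(P)|^{w_h}$.*

*Proof.* It suffices to show that $H(Z)\le\sum_hw_hH(\pi_hZ)$ for every finitely supported random vector $Z$, where $H$ is Shannon entropy. We induct on $\dim V$, the case $V=0$ being trivial. The inequality is linear in $w$ and is preserved when $w$ increases. We may therefore take $w$ to be a vertex of the feasible polyhedron.

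Suppose the constraint of some $U$ with $0\ne U\ne V$ is tight. Subtracting it from the constraints of the subspaces containing $U$ shows that $w$ is feasible for the induced maps $\bar\pi_h:V/U\to\pi_hV/\pi_hU$. It is also feasible for the restrictions to $U$. Write $\bar Z=Z+U$. The induction hypothesis gives

$$H(Z)=H(\bar Z)+H(Z\mid\bar Z)\le\sum_hw_h\big(H(\bar\pi_h\bar Z)+H(\pi_hZ\mid\bar Z)\big)\le\sum_hw_hH(\pi_hZ).$$

The last step holds because $\bar\pi_h\bar Z$ is a function of $\bar Z$ and also a function of $\pi_hZ$.

Otherwise, the only nontrivial constraints that can be tight are $w_h\ge0$ and that of $V$. Since $w$ is a vertex and is nonzero, exactly one $w_h$ is nonzero. The constraints for $\ker\pi_h$ and for $V$ show that $\pi_h$ is injective and $w_h\ge1$. The inequality follows. $\square$

For integer maps, extremal sets can be built from lattice boxes (Demmel and Rusciano, 2016). Learned weights need not preserve any lattice, and they may vary with $m$. We therefore use sets of polynomials in the weights, as Konyagin and Łaba (2006) do for a transcendental dilate, and select their degree by a growth argument.

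**Lemma 3.5.** *Let $W_1,\dots,W_K$ be real $q\times n$ matrices and let $\epsilon>0$. There is a set $Q\subset\mathbb R^n$ with $2\le|Q|\le Q_0$ such that $|W_hQ|\le|Q|^{(1+\epsilon)q/n}$ for all $h$. The bound $Q_0$ depends only on $K,q,n,\epsilon$.*

*Proof.* List the $N=Kqn$ matrix entries as $\theta_1,\dots,\theta_N$, and define sumsets

$$A_0=\{0,1\},\qquad A_{j+1}=A_j+\theta_1A_j+\dots+\theta_NA_j .$$

Every element of $A_j$ is a polynomial in the $\theta$'s of degree at most $j$, with coefficients in $\{0,\dots,(N+1)^j\}$. Hence

$$1\le\log|A_j|\le(j+1)^N\log\big((N+1)^j+1\big).$$

The right side grows polynomially in $j$. So for some $j$ bounded in terms of $N$ and $\epsilon$, we have $\log|A_{j+1}|\le(1+\epsilon)\log|A_j|$. Take $Q=A_j^n$. Since $0\in A_j$, we have $W_hQ\subseteq A_{j+1}^q$, which gives the claim. $\square$

*Proof of Theorem 3.3.* If $\rho=\infty$, all filters are constant on some segment, and $\kappa(m)=m$. Assume $\rho<\infty$.

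Applying Lemma 3.4 in each cell gives $|P|\le n_c(\max_h|\pi_h(P)|)^\rho$. Rearranging proves the upper bound.

For the lower bound, fix a cell $C$ with $\rho_C=\rho$. The dual of (3.2) has a rational optimal solution. Clearing denominators yields subspaces $U_1,\dots,U_k\subseteq V_C$, possibly repeated, and an integer $q\ge1$ such that

$$n:=\sum_i\dim U_i=\rho q,\qquad\sum_i\dim\pi_h^C(U_i)\le q\quad\text{for all }h.$$

Only finitely many linear programs can arise for given $d$ and $K$. So $n$ and $q$ can be bounded in terms of $d$ and $K$.

Identify the external direct sum $U_1\oplus\dots\oplus U_k$ with $\mathbb R^n$. The map $(u_i)_i\mapsto(\pi_h^Cu_i)_i$ has rank at most $q$, so it has the same kernel as some $q\times n$ matrix $W_h$. Take $Q$ from Lemma 3.5, and let $t\ge0$ be the largest integer with $|Q|^t\le m$.

An element of $Q^t$ is a list of $kt$ vectors $u_j\in V_C$. Send it to $\sum_j\tau_ju_j$, where $\tau\in\mathbb R^{kt}$. Two distinct lists collide only for $\tau$ in a proper subspace, so we can choose $\tau$ to make this map injective on $Q^t$. Its image $P$ satisfies

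$$m/Q_0<|P|\le m,\qquad|\pi_h^C(P)|\le|W_hQ|^t\le|P|^{(1+\epsilon)/\rho}.$$

Shrink and translate $P$ into $C$, which changes none of these cardinalities. Since $\rho\ge1$, we obtain $\kappa(m)\ge|P|^{1-1/\rho-\epsilon}$. This proves the bound with $c=1/Q_0$ when the exponent is positive. Otherwise it follows from $\kappa(m)\ge1$. $\square$

**Corollary 3.6** (Optimal exponent)**.** *(a) Fix piecewise affine filters that separate $\mathcal X$, and let $b=\lceil B\log m\rceil$ for a sufficiently large constant $B$. Among Abstractors of precision $b$ that use these filters and solve Repeat, the least value of $Ld_s$ is*

$$m^{1-1/\rho+o(1)}.$$

*(b) Fix $K$ and $p<d$. Every Abstractor of precision $m^{o(1)}$ that uses $K$ ReLU filters $\mathbb R^d\to\mathbb R^p$ and solves Repeat or Rank on $\mathbb R^d$ has*

$$Ld_s\ge m^{1-p/d-o(1)}.$$

*Here the filters may have any size and may depend on $m$.*

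*Proof.* Combine Theorems 3.1 and 3.3. For (b), take a $d$-dimensional cell and $U=\mathbb R^d$ in (3.2) to obtain $\rho\ge d/p$. $\square$

### 3.3. Sorting with attribute filters

Let $\mathcal X=\mathbb R^d$, and let $E$ be a family of subsets of $[d]$ that covers $[d]$. For $e\in E$, the *attribute filter* $\pi_e$ keeps the coordinates in $e$.

In this case $\rho$ is the fractional edge cover number of $E$: the least $\sum_ew_e$ with $w\ge0$ and $\sum_{e\ni t}w_e\ge1$ for all $t$. Indeed, the coordinate axes impose these constraints in (3.2). Conversely, any subspace $U$ projects bijectively onto the coordinates in some set $I$. Then $\dim\pi_eU\ge|e\cap I|$, so these constraints imply all the others.

**Theorem 3.7** (Lexicographic sorting)**.** *Fix $d$ and $E$. Every Abstractor of precision $b$ that uses the attribute filters and solves lexicographic Rank has $Ld_s=\Omega(m^{1-1/\rho}/\beta)$. For every integer $\ell\ge1$, the task is solved with $O(1)$ threshold heads per layer and*

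$$L=\ell+1,\qquad d_s=O(m^{1-1/\rho+1/\ell}\log m),\qquad b=O(\log m).$$

*Proof.* For the lower bound we use the boxes of Atserias et al. (2013). By duality there are $y_t\ge0$ with $\sum_ty_t=\rho$ and $\sum_{t\in e}y_t\le1$ for all $e$. The set $P=\prod_t\{1,\dots,\lfloor m^{y_t/\rho}\rfloor\}$ has between $2^{-d}m$ and $m$ points, and each $\pi_e(P)$ has at most $m^{1/\rho}$ points. Now apply Theorem 3.1(a).

For the upper bound, the first layer computes the names (3.1) from the $d$ coordinates. The rank of $x_i$ is its multiplicity plus $\sum_{t=1}^dN_t(i)$, where

$$N_t(i)=\#\{j:\ x_j\text{ and }x_i\text{ agree in coordinates }1,\dots,t-1,\text{ and }x_j[t]<x_i[t]\}.$$

Theorems 3.1(b) and 3.3 supply the multiplicity within the stated resources. We compute the $N_t$ in parallel, in separate blocks of the state.

Fix $t$, and let $D=\lceil m^{1-1/\rho+1/\ell}\rceil$. A *group* is the set of all positions with a given prefix of $t-1$ coordinates. All groups start active. An active position carries two sketches from Lemma 3.2, one of its full name and one of the first $t-1$ coordinates of its name. An inactive position carries zeros. For each $e\in E$, put $I=e\cap[t-1]$ and proceed as follows in every later layer.

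1. If $t\notin e$, sum the sketches of full names through the head $\mathbf 1\{x_I=y_I\}$. If at most $D$ distinct names occur, decode them. The decoded multiset contains the position's whole group, and names preserve the order of each coordinate. This determines $N_t(i)$.

2. If $t\in e$, sum the sketches of prefixes through both $\mathbf 1\{x_I=y_I\}$ and $\mathbf 1\{x_I=y_I,\ y[t]<x[t]\}$. If the first sum shows at most $D$ distinct prefixes, the second can also be decoded. The multiplicity of the position's own prefix in the second sum is $N_t(i)$.

The last indicator is a difference of two threshold heads with filter $\pi_e$:

$$\mathbf 1\{(y[t]-x[t])\,\|x_I-y_I\|^2\ge0\}-\mathbf 1\{y[t]-x[t]\ge0\}.$$

A position becomes inactive when any test succeeds. Each test has the same outcome throughout a group, so groups become inactive as a whole.

Let $G\ne\emptyset$ and $G'$ be the sets of active prefixes before and after a layer, padded with zeros to lie in $\mathbb R^d$. Every test fails for the prefixes in $G'$. Hence $|\pi_e(G')|<|G|/D$ if $t\in e$, and $|\pi_e(G')|<m/D$ otherwise. Let $w$ be an optimal fractional cover, and put $\alpha=\sum_{e\ni t}w_e\ge1$. Lemma 3.4 and $|G|\le m$ give

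$$|G'|<\Big(\frac{|G|}{D}\Big)^{\alpha}\Big(\frac mD\Big)^{\rho-\alpha}\le|G|\,\frac{m^{\rho-1}}{D^\rho}\le m^{-1/\ell}|G|.$$

After $\ell$ layers every group is inactive. $\square$

*Remark 3.8.* One filter per attribute gives the exponent $1-1/d$, which is $1/2$ for cards with unboundedly many suits and ranks. On three attributes, the filters $\{1,2\}$ and $\{2,3\}$ give $1/2$, and adding $\{1,3\}$ lowers this to $1/3$. The $d$ cyclic windows of $p$ attributes have $\rho=d/p$. Thus Corollary 3.6(b) is sharp for $K\ge d$.

## 4. Depth and composition

### 4.1. A nearly linear lower bound for arbitrary encoders

The preceding lower bounds arise because no single filter sees the whole object. We now give a task that is hard even when every head does.

Let $\mathcal X=\mathbb N\times\{0,1\}$, so that an object has a value and a color. In **Neighbor**, the input values are distinct. Each position except the one of least value must report whether its color equals that of the object with the next smaller value. The answers depend only on the relations "less than" and "same color."

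**Theorem 4.1.** *Suppose an Abstractor of precision $b$ solves Neighbor, and each of its score functions takes finitely many values. Then*

$$L(d_s+1)\ge\frac{m-1}{2\beta}.$$

*There is no restriction on the encoders or on the finite number of heads.*

The proof runs the module backwards along the order. It is related to the observation that reversible automata cannot forget their input (Ambainis et al., 2002).

*Proof.* Label each pair of values $z<z'$ by the list of all scores between $(z,c)$ and $(z',c')$, over all heads, both directions, and all colors $c,c'$. There are finitely many labels. By Ramsey's theorem, there are values $z_1<\dots<z_m$ whose pairs all have the same label.

Consider the inputs $x_i=(z_i,c_i)$ for $c\in\{0,1\}^m$. For $i\ne j$, each score $r(x_i,x_j)$ depends only on $c_i$, $c_j$, and whether $j<i$.

For $0\le l<L$, let $v_i^l\in\mathbb Z^{2(d_s+1)}$ consist of two blocks, with $(1,a_i^l)$ in block $c_i$ and zeros in the other. Define

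$$B_i^l=\sum_{j\le i}v_j^l,\qquad B_i=(B_i^l)_{l<L},\qquad T=B_m .$$

We claim that, for a given $i\ge2$, the triple $(T,B_i,c_i)$ determines $(B_{i-1},c_{i-1})$.

The state $a_i^0=s_i$ is known. If $a_i^l$ is known, then so is $v_i^l$. The differences $B_i^l-v_i^l$ and $B_m^l-B_i^l$ then give, for each color, the number of positions and the sum of states below and above $i$. The diagonal scores are known from $x_i$. These data determine every message to position $i$ in (2.1), including any softmax denominator, and hence determine $a_i^{l+1}$.

By induction we recover $a_i^0,\dots,a_i^L$. The answer at position $i$, together with $c_i$, gives $c_{i-1}$. Also $B_{i-1}^l=B_i^l-v_i^l$. This proves the claim.

Starting from $B_m=T$ and descending, we see that $(T,c_m)$ determines all of $c$. There are at most $2^{2\beta L(d_s+1)}$ possible values of $T$, so $m\le1+2\beta L(d_s+1)$. $\square$

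If the scores already depend only on order and colors, Ramsey's theorem is unnecessary and any $m$ values serve.

### 4.2. Composing two Abstractors

In a composition, the final states of one Abstractor are the objects of the next. The second module can therefore choose where to send messages using what the first has computed.

**Proposition 4.2.** *A composition of two one-layer Abstractors, with $d_s=1$, precision $O(\log m)$ and $O(1)$ threshold heads, solves each of the following:*

- *Repeat, with the first module using any fixed separating filters;*
- *lexicographic Rank, with the first module using any fixed attribute filters that cover $[d]$;*
- *Neighbor.*

*Proof.* All symbols equal $1$. For Repeat and Rank, the first module computes the name (3.1) and writes it as one integer $u_i$ in base $m+1$. For Rank we list the coordinates in their lexicographic priority, so that the $u_i$ are ordered as the objects are. The second module uses the head $\mathbf 1\{u_j=u_i\}$ or $\mathbf 1\{u_j\le u_i\}$.

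For Neighbor, write $x_i=(z_i,c_i)$. The first module computes $k_i=\#\{j:z_j\le z_i\}$ and the indicator $\gamma_i$ that $\#\{j:c_j<c_i\}>0$. Then $\gamma_i=\gamma_j$ exactly when $c_i=c_j$. It outputs $u_i=3k_i+\gamma_i$. Now $u_i-u_j=3$ exactly when object $j$ immediately precedes object $i$ and has the same color. The second module tests this equality. $\square$

Once the $u_i$ are known, a single Abstractor can instead broadcast them in one-hot form through a constant head. This solves Neighbor with two layers and $d_s=O(m)$. So at logarithmic precision, Theorem 4.1 is tight up to a logarithmic factor.

## 5. Discussion

Reusing relational filters has a cost that can be computed. For piecewise affine filters that separate the objects, the dimension $m$ in the original construction can be lowered to $m^{1-1/\rho+o(1)}$ for Repeat, and no depth gives a smaller exponent for $Ld_s$. For Neighbor, under the assumptions of Theorem 4.1, almost nothing can be saved. Composition avoids both limits, which gives a formal reason to compute relations on relations instead of only adding layers.

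The hard inputs in Theorems 3.3 and 4.1 are chosen after the weights, and they may be finely spaced or drawn from a very large range. On a small finite object space, a newly trained encoder can give every object its own scalar, and then $\kappa(m)=1$. The hard inputs for attribute filters, by contrast, are hands from an ordinary product deck, with repeats allowed. Our upper bounds concern representation only, and do not bound the size of the feedforward networks or address learning.

Two questions are left open. One is the exact exponent at a fixed depth, where our bounds differ by $1/(L-1)$. The other is the crowding of smooth nonlinear encoders, which by Theorem 3.1 would determine the cost of Repeat for them as well.
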